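# The mixing time of the Metropolized adaptive subspace algorithm for Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper and lower bounds are derived for the mixing time of the Metropolized Adaptive Subspace (MAdaSub) algorithm, an independence sampler whose proposal probabilities are running averages of its own output. When only boundedly many of the $p$ covariates can improve a model, the only bottlenecks of MAdaSub are faces of the model cube. If every face has enough posterior mass within distance $k$, the algorithm mixes in $O(p^k)$ iterations, while a face that is isolated up to distance $k-1$ forces order $p^k$ iterations. The relevant covariates may be arbitrarily collinear, and MAdaSub can outperform all local samplers by an arbitrary power of $p$. We then quantify the cost of adaptation. A nested model of size $s$ is first reached after $p\exp\{\pi\sqrt{s/3}+O(\log s)\}$ iterations. On some unimodal regression posteriors, MAdaSub needs order $p^s$ iterations although its limiting kernel mixes in constant time. Adding local moves removes both failures.

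## 1 Introduction

Bayesian variable selection with $p$ covariates requires sampling from a posterior distribution on up to $2^p$ models. The classical tool is the local add-delete algorithm MC³ (Madigan and York, 1995). Yang, Wainwright and Jordan (2016) proved that a sampler of this type mixes in polynomial time under conditions which make the posterior unimodal. Zhou et al. (2022) and Chang and Zhou (2024) obtained sharper bounds and covered informed proposals. Strong collinearity can destroy unimodality, and local samplers may then be very slow.

Adaptive Markov chain Monte Carlo (MCMC) methods try to learn larger moves during the run (e.g. Griffin, Łatuszyński and Steel, 2021). A particularly simple one is the MAdaSub algorithm of Staerk, Kateri and Ntzoufras (2021). It proposes each variable independently, with probability close to its past inclusion frequency. Its authors proved ergodicity and suggested that its global moves help on multimodal posteriors. They left its mixing time as an open problem.

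In this work we address that problem for the algorithm as published, with adaptation that never stops. Uniform bounds over all proposal probabilities are too weak for this purpose, and the limiting kernel turns out to be misleading. We therefore follow the chain and its proposal jointly.

Our main positive result is an analogue of the conductance inequality for reversible chains (Sinclair and Jerrum, 1989). A local sampler is trapped by any set of models with a light boundary. For MAdaSub one only has to examine *faces*, the sets obtained by forcing some variables into the model and others out of it. The reason is that variables which have been visited separately are later proposed together.

Our negative results concern the slow growth of the proposal probabilities. A variable that has just entered the model is rarely proposed, so most proposals omit it and are rejected. We compute the resulting delay, with its exact constant, for nested posteriors. We also show that variables with negligible posterior probability can prolong this delay until adaptation is no better than blind guessing.

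The paper is organized as follows. Section 2 describes the setting. Section 3 presents the bounds in terms of faces and discusses related work. Section 4 treats the cost of adaptation, and Section 5 the combination with local moves. Section 6 concludes with a discussion. Detailed proofs are given in the Appendix.

## 2 The setting

Let $\pi$ be a posterior distribution on the models $S\subseteq\{1,\dots,p\}$, $p\ge4$, with $\pi(S)>0$ exactly when $|S|\le s_{\max}$. Here $1\le s_{\max}\le p$. We use the tuning $L_j=p$ and $\epsilon=1/p$ recommended by Staerk et al. (2021). After iteration $t$, MAdaSub computes

$$r_j^{(t)}=\frac{p\,r_j^{(0)}+\sum_{i=1}^t \mathbf 1\{j\in S^{(i)}\}}{p+t}\tag{1}$$

and truncates this value to $\tilde r_j^{(t)}\in[1/p,1-1/p]$. Let $q_t$ be the product Bernoulli distribution with probabilities $\tilde r_j^{(t)}$. A proposal is drawn from $q_t$ and accepted by the Metropolis–Hastings rule. Thus $S^{(t+1)}$ is generated by the kernel

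$$P_t(S,V)=\min\Big\{q_t(V),\ q_t(S)\frac{\pi(V)}{\pi(S)}\Big\},\qquad V\neq S.\tag{2}$$

We write $w_t=\pi/q_t$ for the importance weight.

Initial values are *admissible* if $|S^{(0)}|\le s_{\max}$ and $\sum_jr_j^{(0)}\le s_{\max}$. The *default start* is $S^{(0)}=\emptyset$ and $r_j^{(0)}=\alpha/p$, with a fixed $\alpha\ge1$. We measure the accuracy of the sample that remains after discarding the first half of a run. The mixing time $t_{\rm mix}(\eta)$ is the smallest $T_0$ such that

$$\Big\|\frac1T\sum_{t=T}^{2T-1}\mathcal L(S^{(t)})-\pi\Big\|_{TV}\le\eta$$

for all $T\ge T_0$ and all admissible initial values. The *relaxation time* of a fixed reversible kernel is the inverse of its spectral gap. By MC³ we mean the Metropolis algorithm that proposes to flip one uniformly chosen variable.

Our regression examples use

$$\pi(S)\propto \mathrm{RSS}(S)^{-n/2}\lambda^{|S|},\tag{3}$$

where $n$ is the sample size and $\mathrm{RSS}(S)>0$ is the residual sum of squares. For $\lambda=1/(p\sqrt n)$ this is the posterior induced by the EBIC with $\gamma=1$ (Chen and Chen, 2008), which Staerk et al. use in their high-dimensional data applications.

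The results of Section 3 require the following condition.

**Assumption A.** There is a set $M$ of $m$ variables such that $\pi(S\cup\{j\})\le\pi(S)/p$ for all $S$ and all $j\notin M\cup S$. We put $d=m+2s_{\max}$.

**Remark 2.1.** Assumption A places no restriction on the variables in $M$. For example, fix their columns and the response arbitrarily, and let the remaining columns be independent standard normal vectors. Let $n\ge4(s_{\max}+1)$. For $j\notin M\cup S$ and $|S|<s_{\max}$, the ratio $\mathrm{RSS}(S\cup\{j\})/\mathrm{RSS}(S)$ has a $\mathcal Be(b,1/2)$ distribution with $b\ge3n/8$, so its moment of order $-n/4$ is bounded. Markov's inequality and a union bound over at most $2p^{s_{\max}}$ pairs $(S,j)$ show that (3) with $\lambda=p^{-(2s_{\max}+3)}$ satisfies Assumption A with probability $1-O(1/p)$.

## 3 The mixing time of MAdaSub

### 3.1 Faces as bottlenecks

For disjoint sets of variables $I$ and $O$, consider the face $F=\{S:\ I\subseteq S,\ S\cap O=\emptyset\}$. The distance of $S$ from $F$ is $|I\setminus S|+|S\cap O|$. Let $\partial_kF$ be the set of models at distance between $1$ and $k$. We define the *face expansion*

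$$h_k(\eta)=1\wedge\min_F\frac{\pi(\partial_kF)}{\pi(F)},$$

where the minimum runs over the faces with $I,O\subseteq M$ and $0<\pi(F)\le1-\eta$.

**Theorem 1.** *Suppose that Assumption A holds, and let $0<\eta\le1/2$ and $k\ge1$.*

*(a) If $h=h_k(\eta)>0$, then, with an absolute constant $C$,*

$$t_{\rm mix}(4\eta)\le\min\bigg\{p^{k}\Big(\frac{2^d}{\eta h}\Big)^{Cd},\ \ p^{2k+1}\Big(\frac{d}{\eta h}\Big)^{Cd}\bigg\}.$$

*(b) Suppose also that $\pi(S\cup\{j\})\ge p^{-B}\pi(S)$ whenever $j\notin M\cup S$ and $|S|<s_{\max}$. There is a constant $D=D(m,s_{\max},B,k)$ such that $h_{k-1}(\eta)\le p^{-D}$ implies*

$$t_{\rm mix}(\eta/2)\ge 2^{-m-3}\eta\,p^k.$$

Let $d$, $B$, $k$ and $\eta$ be fixed. If $h_k(\eta/8)$ is bounded below and $h_{k-1}(\eta)\le p^{-D}$, then $t_{\rm mix}(\eta/2)$ has exact order $p^k$. The upper bounds involve neither the depth of the valleys inside a face nor the posterior probability of the starting model. For fixed $k$, $\eta$ and $h$, the second bound stays polynomial in $p$ as long as $d\log d=O(\log p)$.

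Call $\pi$ *unimodal* if every model is joined to a common mode by single additions and deletions along which $\pi$ does not decrease.

**Corollary 2.** *If Assumption A holds and $\pi$ is unimodal, then $t_{\rm mix}(4\eta)\le p\,(2^d/\eta)^{Cd}$ with an absolute constant $C$.*

Faces can also expand when the posterior is far from unimodal. In the next result, $m$ nearly identical covariates are interchangeable as single predictors, while a contrast involving all of them explains a further part of the response. MAdaSub visits them one at a time and then proposes them together.

**Corollary 3.** *For every even $m\ge4$ and all large $p$, there is a linear regression with $n=O(\log p)$ and $s_{\max}=m$ whose EBIC posterior has the following properties.*

1. *MAdaSub satisfies $t_{\rm mix}(1/4)=O(p^2)$.*
2. *Every $\pi$-reversible kernel that changes at most $b<m$ variables per step has relaxation time $\Omega(p^{m-b-1})$.*

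*The implied constants depend only on $m$.*

The lower bound covers MC³, its version with swaps, the random scan Gibbs sampler and locally informed Metropolis–Hastings samplers.

### 3.2 Comparison to related results

The general theory of adaptive MCMC gives ergodicity and limit theorems (Andrieu and Moulines, 2006; Roberts and Rosenthal, 2007). Quantitative upper bounds typically assume that the kernels in use already satisfy drift, curvature or log-concavity conditions (Pillai and Smith, 2013; Brown and Rosenthal, 2024; Hird, Maire and Negrea, 2026). Schmidler and Woodard (2013) showed that several adaptive schemes remain slow on multimodal targets. Independence samplers with a fixed proposal are analysed by Liu (1996) and, in high dimensions, by Brown (2026). Theorem 1 applies even when the initial kernel is much slower than the adaptive chain.

Montanari and Wu (2024) and Kumar et al. (2026) give polynomial-time samplers for spike-and-slab posteriors. They allow much larger models than Theorem 1, but rely on spectral conditions or random designs.

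The closest ideas that we know come from evolutionary optimization. An algorithm with mutation rate $1/p$ needs order $p^k$ steps to cross a gap of width $k$ (Droste, Jansen and Wegener, 2002). Algorithms that maintain a product distribution can cross particular gaps faster (Hasenöhrl and Sutton, 2018; Doerr, 2021). The nested posteriors below resemble the LeadingOnes function of that literature.

Our proofs use the comparison with a frozen kernel from Roberts and Rosenthal (2007). Lemma A.2 is in the spirit of the locally stationary distributions of Liu et al. (2024), and Lemma C.1 is a form of the known bounds for unimodal targets.

## 4 The cost of adaptation

In this section $s_{\max}=p$, and MAdaSub is run from the default start.

### 4.1 Nested posteriors

Let $S_i=\{1,\dots,i\}$, and let $i(S)$ be the largest $i\le s$ with $S_i\subseteq S$. We call $\pi$ *nested of size $s$* if

$$p^3\le\frac{\pi(S_{i+1})}{\pi(S_i)}\le p^4\quad(0\le i<s),\qquad \pi(S)\le p^{-7|S\setminus S_{i(S)}|}\,\pi(S_{i(S)}).\tag{4}$$

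Such a posterior concentrates on $S_s$. In the next theorem, $\pi$ in the exponent is the number $3.14\ldots$

**Theorem 4.** *Let the posterior be nested of size $s$, where $s\to\infty$ and $s/p\to0$. With probability tending to one, MAdaSub first visits $S_s$ at iteration*

$$p\,\exp\big\{\pi\sqrt{s/3}+O(\log s)\big\}.$$

*There are nested posteriors of the form (3) on which MC³ has relaxation time at most $4p$.*

The hitting time is therefore polynomial in $p$ if and only if $s=O(\log^2p)$. Up to a power of $s$, the factor multiplying $p$ equals the number of partitions of $s$ into distinct parts (Hardy and Ramanujan, 1918).

### 4.2 Unimodal posteriors with a small mode

One might hope that this delay matters only when the posterior favours large models. The next theorem shows otherwise. By the *limiting kernel* we mean (2) with the truncated posterior inclusion probabilities as proposal probabilities.

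**Theorem 5.** *For all large $p$ and $2\le s\le p^{1/10}$, there is a linear regression with $n=O(s^6\log^7p)$ whose EBIC posterior has the following properties.*

1. *It is unimodal and gives probability $1-o(1)$ to one model $S^*$ of size $s$.*
2. *MC³ has relaxation time at most $4p$, and the limiting kernel has relaxation time at most $e^3$.*
3. *For every $T\le p^s$, the probability that MAdaSub samples any variable of $S^*$ during the first $T$ iterations is at most $T/p^s+o(1)$.*

*In particular, $t_{\rm mix}(1/4)\ge p^s/4$.*

On this posterior, the sampler that keeps all proposal probabilities at $1/p$ has relaxation time at most $4p^s$. Adaptation thus gains at most a constant factor.

The example contains a long sequence of decoy variables, each available in many copies. The next decoy is much more likely to be proposed than the next true variable. A local sampler can pass through the decoys in polynomial time, whereas MAdaSub is still acquiring them after $p^s$ iterations.

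## 5 Combination with local moves

Staerk et al. (2021) mention the possibility of combining their proposal with local ones. Consider the *hybrid algorithm* that makes a MAdaSub step with probability $1/2$, makes an MC³ step with probability $1/4$, and otherwise stays put. The update (1) is applied after every iteration.

**Theorem 6.** *Let $\pi$ be any posterior on which MC³ has relaxation time $\tau$. Put $N=\lceil4\tau\log(1/(\eta\pi_{\min}))\rceil$, where $\pi_{\min}$ is the smallest positive model probability. The hybrid algorithm satisfies*

$$t_{\rm mix}(2\eta)\le6s_{\max}\,p\,N^2/\eta.$$

*Under Assumption A it also satisfies the second bound of Theorem 1(a).*

The hybrid algorithm therefore mixes in polynomial time on the regression examples of Corollary 3, Theorem 4 and Theorem 5. The exponent of $p$ does not depend on $m$ or $s$.

## 6 Discussion

Two features govern the mixing time of MAdaSub. The product form of the proposal lets it cross any valley inside the face spanned by the variables it has been changing. The running average makes it slow to retain new variables. The limiting kernel does not reveal the second effect, and Theorems 5 and 6 give a concrete reason to include local moves.

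The results have limitations. The constants in Theorem 1 grow quickly with $d$, and Theorem 4 shows that superpolynomial delays do occur as the model size grows. The two parts of Theorem 1 need not match when the face expansion is a moderate negative power of $p$. With random irrelevant covariates, Remark 2.1 uses a stronger penalty than the usual EBIC. Our examples are constructed, and we do not claim that they are typical.

We have treated only the serial algorithm. It remains open how much the parallel version gains by sharing information, and which sets replace the faces when the proposal also models dependence between variables.

## Appendix A: Proofs of Theorems 1 and 6

The first two lemmas are conditional on the history up to a time $t_0\ge1$, which may be a stopping time.

**Lemma A.1.** *The law of $(S^{(t_0)},\dots,S^{(t_0+N)})$ is within total variation distance $4s_{\max}pN^2/t_0$ of the law of the Markov chain with fixed kernel $P_{t_0}$.*

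*Proof.* We always have $\sum_jr_j^{(t)}\le s_{\max}$, so each update changes $r$ by at most $2s_{\max}/t_0$ in $\ell_1$. Every factor of $q_t$ is at least $1/p$. Hence, during these steps,
$$|\log q_t-\log q_{t_0}|\le a:=2s_{\max}pN/t_0.$$
By (2), the off-diagonal entries of $P_t$ and $P_{t_0}$ agree up to factors $e^{\pm a}$. Their rows therefore differ by at most $\min\{1,e^a-1\}\le2a$ in total variation. Coupling step by step proves the claim. ∎

**Lemma A.2.** *Let $G$ be a set of models on which $w_{t_0}$ has a maximizer $V$ with $\pi(V)>0$ and $q_{t_0}(V)\ge q'$. Let $\nu$ be the average of the laws of $S^{(t_0)},\dots,S^{(t_0+N-1)}$. Then, for some $f\ge0$,*

$$\sum_{S\in G}|\nu(S)-f\pi(S)|\le\frac{2}{Nq'}+\frac{8s_{\max}pN^2}{t_0}.$$

*Proof.* By Lemma A.1 it suffices to obtain the first term for the fixed kernel $P=P_{t_0}$. Put $g=\nu/\pi$ on the support of $\pi$, and $f=g(V)$. For any set $H$, reversibility and telescoping give

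$$\sum_{S\in H,\,S'\notin H}\pi(S)P(S,S')\{g(S)-g(S')\}=\nu(H)-\nu P(H)\le1/N.$$

All summands are nonnegative when $H=\{g>f\}$ or $H=\{g\ge f\}$. In both cases we keep only those involving $V$, and we add the two inequalities. This yields
$$\sum_S\pi(S)P(S,V)|g(S)-f|\le2/N.$$
For $S\in G$, (2) gives $P(S,V)\ge q_{t_0}(V)\ge q'$. ∎

### Proof of Theorem 1(a)

Fix $T\ge p$ and condition on the history up to time $T$.

*Step 1: core models.* Both $(p+t)r_j^{(t)}$ and $(p+t)(1-r_j^{(t)})$ are nondecreasing in $t$. Hence

$$r_j^{(t)}\ge r_j^{(t')}/2,\qquad 1-r_j^{(t)}\ge(1-r_j^{(t')})/2\qquad(T\le t'\le t\le2T),\tag{5}$$

and the same holds after truncation.

Put $M'=M\cup\{j:r_j^{(T)}\ge1/2\}$, so that $|M'|\le d$. We call subsets of $M'$ *core models*. For $j\notin M'$, (5) gives $\tilde r_j^{(t)}\le3/4$ on $[T,2T]$. Moreover $\sum_j\tilde r_j^{(t)}\le s_{\max}+1\le d$. A proposal is therefore a core model with probability at least $c_0=e^{-2d}$.

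Adding a variable multiplies $q_t$ by at least $1/p$. Assumption A thus gives

$$w_t(S)\le w_t(S\cap M'),\qquad \pi(\{S:S\cap M'=A\})\le e\,\pi(A).\tag{6}$$

*Step 2: stages.* For $j\in M'$, the *usual value* of $j$ is "included" if $r_j^{(T)}\ge1/2$, and "excluded" otherwise. By (5), it is proposed with probability at least $1/4$ throughout $[T,2T]$. Let $a_j^{(t)}$ be the untruncated probability of the other value.

For a parameter $\rho\le\eta/4$ chosen below, set
$$R=\lceil d/(\rho\eta)\rceil,\qquad \theta=\rho/(6Rd),\qquad q_*=c_0(\theta/2)^d.$$
Split $\{T,\dots,2T-1\}$ into $R$ consecutive stages with lengths between $T/(2R)$ and $2T/R$.

A variable $j\in M'$ is *locked* in a stage if $a_j<\theta$ at the start of this stage and of every earlier one. The face $F$ of the stage fixes the locked variables at their usual values. By (5), every core model in $F$ has $q_t\ge q_*$ during the stage. Since $\theta\le1/(s_{\max}+1)$, at most $s_{\max}$ variables are locked as included, so $\pi(F)>0$.

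Call a stage *restless* if the chain spends at least a fraction $\rho$ of it outside $F$. Some locked variable then takes its other value at least $\rho T/(2Rd)$ times. Since $p+2T\le3T$, this variable has $a_j\ge\theta$ when the stage ends. Consequently there are at most $d$ restless stages. The overall fraction of time spent outside the current face is at most $\rho+2d/R\le2\rho$.

Call a stage *bad* if $\pi(F)\le1-\eta$. In a bad stage,

$$\pi(\partial_kF)\ge h\,\pi(F).\tag{7}$$

If all locked variables lie in $M$, this is the definition of $h$. Otherwise $F$ forces some $j\notin M$ into the model, and deleting $j$ shows that $\pi(\partial_1F)\ge p\,\pi(F)$.

*Step 3: leaving the face of a bad stage.* Condition on the history up to the start of a bad stage of length $\Lambda$. Let $N_{\rm in}$ and $N_{\rm out}$ be the expected numbers of its iterations spent inside and outside $F$. For a block length $N$, put $\delta=2/(Nq')+8s_{\max}pN^2/T$. We claim that

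$$\kappa N_{\rm in}\le N_{\rm out}+\delta\Lambda+N+p^k/q_*\tag{8}$$

for each of the following two choices, where $c=h/(e2^d)$:

$$\text{(i)}\ \ \kappa=h,\ \ q'=q_*p^{-k};\qquad\qquad\text{(ii)}\ \ \kappa=c^2c_02^{-d}/3,\ \ q'=4^{-d}c_0q_*.$$

For (i), take $G=F\cup\partial_kF$. By (6), the weight is maximized on $G$ at a core model, whose proposal probability is at least $q'$. On each block of $N$ iterations, Lemma A.2 and (7) give $\nu(F^c)\ge h\nu(F)-\delta$. Summing over the blocks, with fewer than $N$ iterations left over, proves (8).

For (ii), let $\mathcal O$ be the set of core models $A\notin F$ with $\pi(A)\ge c\,\pi(F)$. By (6) and (7), it contains a model of $\partial_kF$. Put
$$Q_t=q_t(\{S:S\cap M'\in\mathcal O\}),$$
and let $Q_t^*$ be its running maximum within the stage. Then $Q_t\ge q_*p^{-k}$, and $Q_t\ge2^{-d}Q_t^*$ by (5). Let $\sigma$ be the first time with $Q_t\ge q_*$, or the end of the stage if there is none.

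Consider $t<\sigma$. For $S\in F$, (6) gives $w_t(S)\le\pi(F)/q_*$, so

$$P_t(S,\mathcal O)\ge\sum_{A\in\mathcal O}\min\{q_t(A),cq_*\}\ge\min\{c_0Q_t,cq_*\}\ge cc_0Q_t.$$

The models with $S\cap M'\notin\mathcal O$ have total posterior mass at most $(1+e2^dc)\pi(F)\le2\pi(F)$. Hence, for $A\in\mathcal O$,

$$P_t(A,\mathcal O^c)\le Q_t+2q_t(A)/c\le3Q_t/c.$$

Define $Y_t=\mathbf 1\{S^{(t)}\notin\mathcal O\}/Q_t^*$. Since $Q_t^*$ is nondecreasing, the conditional expectation of $Y_{t+1}-Y_t$ is at most

$$-cc_02^{-d}\,\mathbf 1\{S^{(t)}\in F\}+(3/c)\,\mathbf 1\{S^{(t)}\notin F\}.$$

We sum up to $\sigma$ and use $0\le Y_t\le p^k/q_*$. This gives $\kappa N_{\rm in}\le N_{\rm out}+p^k/q_*$ for the part of the stage before $\sigma$.

From $\sigma$ onwards, $Q_t\ge2^{-d}q_*$. At the start of each subsequent block, some $A\in\mathcal O$ therefore has $q_t(A)\ge q'$. Lemma A.2 with $G=F\cup\{A\}$ gives $\nu(F^c)\ge c\,\nu(F)-\delta$. Since $c\ge\kappa$, adding the two parts proves (8).

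*Step 4: conclusion.* In both cases $\kappa\le1$ does not depend on $\rho$. Choose $\rho=\eta\kappa/4$ and $N=\lceil4/(\rho q')\rceil$, and suppose that

$$T\ge16s_{\max}pN^2/\rho\qquad\text{and}\qquad T\ge2R(N+p^k/q_*)/\rho.\tag{9}$$

Then $\delta\le\rho$, and the last three terms of (8) sum to at most $2\rho\Lambda\le\kappa\Lambda/4$. As $N_{\rm in}+N_{\rm out}=\Lambda$, we obtain $N_{\rm out}\ge3\kappa\Lambda/8\ge2\rho\Lambda$.

A bad stage is therefore restless with conditional probability at least $\rho$. The expected number of bad stages is at most $d/\rho$, and they occupy an expected fraction at most $2d/(\rho R)\le2\eta$ of the time.

In any other stage, apply Lemma A.2 to each block with $G=F$. It gives $|f\pi(F)-1|\le\nu(F^c)+\delta$, and hence $\|\nu-\pi(\cdot\mid F)\|_{TV}\le\nu(F^c)+\delta$. Thus
$$\|\nu-\pi\|_{TV}\le\eta+\nu(F^c)+\delta.$$
Incomplete blocks occupy at most a fraction $\rho$ of the time. Averaging over blocks and histories bounds the total variation distance by
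$$2\eta+\eta+2\rho+\rho+\rho\le4\eta.$$

Finally, (9) holds for $T\ge p^{2k+1}(d/(\eta h))^{Cd}$ with choice (i), and for $T\ge p^k(2^d/(\eta h))^{Cd}$ with choice (ii). ∎

### Proof of Theorem 1(b)

Put $g=s_{\max}+k+1$ and $D=s_{\max}+1+(2^m+1)(Bs_{\max}+g)$. Let $F$ attain $h_{k-1}(\eta)$, and let $A$ be its most probable model. There are at most $p^{s_{\max}+1}$ models of positive probability. Every $S\in\partial_{k-1}F$ therefore satisfies

$$\log_p\pi(S)\le\log_p\pi(A)-(2^m+1)(Bs_{\max}+g).$$

The finite values of $\log_p\pi$ lie in at most $2^m$ intervals of length $Bs_{\max}$, one for each value of $S\cap M$. Between the right-hand side above and $\log_p\pi(A)$ there is thus an open interval of length $g$ containing no such value. Let $\mathcal A$ be the set of models of $F$ above this gap.

Start at $A$, with $r_j^{(0)}=1-1/p$ on $A$ and $r_j^{(0)}=p^{-2}$ elsewhere. While the chain stays in $\mathcal A$, the proposal violates each constraint of $F$ independently with probability $1/p$. It violates at least $k$ constraints with probability at most $2^mp^{-k}$. By (2), all other exits from $\mathcal A$ have total probability at most $p^{s_{\max}+1-g}=p^{-k}$.

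The chain thus leaves $F$ by time $2T$ with probability at most $2^{m+2}Tp^{-k}$. Since $\pi(F)\le1-\eta$, the total variation distance exceeds $\eta/2$ whenever $T<2^{-m-3}\eta p^k$. ∎

### Proof of Theorem 6

Each hybrid kernel is reversible, has spectral gap at least $1/(4\tau)$, and has all eigenvalues at least $-1/2$. If it is frozen, it is within $\eta$ of $\pi$ after $N$ steps from any model. Lemma A.1 still applies, so
$$\|\mathcal L(S^{(t+N)})-\pi\|_{TV}\le\eta+4s_{\max}pN^2/t.$$
This proves the first claim.

Lemma A.2 holds with $q'$ replaced by $q'/2$ in its conclusion. With choice (i), the proof of Theorem 1(a) uses the transition kernel only through that lemma. This proves the second claim. ∎

## Appendix B: Proofs of the corollaries

*Proof of Corollary 2.* Let $0<\pi(F)\le1-\eta$. As in (6), the best model of $F$ has probability at least $\pi(F)/(e2^m)$, and the best model outside $F$ has probability at least $\eta/(e2^m)$.

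If the mode lies outside $F$, follow a nondecreasing path from the first of these models until it leaves $F$. If the mode lies in $F$, follow such a path from the second until just before it enters $F$. In both cases we reach a model of $\partial_1F$. Hence $h_1(\eta)\ge\eta/(e2^m)$, and Theorem 1(a) applies. ∎

*Proof of Corollary 3.* Let $n=\lceil6m\log p\rceil$. All vectors below are orthogonal to the constant vector. Choose orthonormal vectors $v_0,v_1,v_2$. Choose $z_1,\dots,z_m$ orthogonal to them, with $\sum_i(-1)^iz_i=0$ as their only linear relation. Set

$$y=v_0+v_1+v_2,\qquad x_i=v_1+\xi z_i+\xi^2(-1)^iv_2\quad(i\in M=\{1,\dots,m\}).$$

Take the remaining columns orthogonal to all these vectors. They do not affect the RSS, so Assumption A holds.

We have $\mathrm{RSS}(\emptyset)=3$. For a nonempty proper subset $A$ of $M$, the span of its columns converges, as $\xi\to0$, to the span of $v_1$ and the differences $z_i-z_{i'}$ with $i,i'\in A$. Thus $\mathrm{RSS}(A)\to2$. Since $\sum_i(-1)^ix_i=m\xi^2v_2$, we have $\mathrm{RSS}(M)\to1$. Fix $\xi$ so small that all values of $\mathrm{RSS}^{n/2}$ are within a factor $2$ of their limits. Then, as $p\to\infty$, we have $\pi(M)\to1$ and $1-\pi(M)=O(\pi(\{j\}))$ for each $j\in M$.

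A face with $\pi(F)\le15/16$ does not contain $M$, so $O\ne\emptyset$. If $|I|\ge2$, deleting a fixed element of $I$ increases the probability of each model in $F$. If $|I|\le1$, a singleton $\{j\}$ with $j\in O$ lies in $\partial_2F$. Hence $h_2(1/16)$ is bounded below, which proves the first claim.

For the second claim, consider the indicator of the model $M$. Its variance is $\Omega(\pi(\{1\}))$. Its Dirichlet form is at most the mass of the other models within distance $b$ of $M$. These contain at least $m-b$ variables of $M$, so their mass is $O(\lambda^{m-b-1}\pi(\{1\}))$. Since $\lambda\le1/p$, the claim follows. ∎

## Appendix C: Proofs of Theorems 4 and 5

**Lemma C.1.** *Suppose that every $S\ne S^*$ has a neighbour $g(S)$, differing in one variable, with $\pi(g(S))\ge Kp\,\pi(S)$, where $K\ge4$. Then $\pi(S^*)\ge1-1/(K-1)$. The relaxation times of MC³, of the limiting kernel and of the independence sampler with all proposal probabilities $1/p$ are at most $4p$, $e^3$ and $4p^{|S^*|}$, respectively.*

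*Proof.* The map $g$ defines a tree rooted at $S^*$ in which each model has at most $p$ children. Depth $i$ carries mass at most $K^{-i}$. This gives the first claim and $E_\pi|S\triangle S^*|\le4/9$.

Let $f(S^*)=0$ and put $g(S^*)=S^*$. In $L^2(\pi)$ we have $\|f\circ g\|\le\|f\|/2$. Hence
$$\mathrm{Var}_\pi f\le4\|f-f\circ g\|^2\le4p\,\mathcal E(f,f),$$
where $\mathcal E$ is the Dirichlet form of MC³.

For any truncated product proposal $q$, the weight $\pi/q$ increases along $g$. By (2), $P(S,\cdot)\ge q(S^*)\pi(\cdot)$, so the relaxation time is at most $1/q(S^*)$. For the limiting kernel, the probabilities of disagreeing with $S^*$ are at most $1/2$ and sum to at most $13/9$. Thus $q(S^*)\ge e^{-3}$. For the last sampler, $q(S^*)\ge p^{-|S^*|}/4$. ∎

**Lemma C.2.** *Take a multigraph with fewer than $n$ vertices, masses $\mu_v>0$ and a root of mass $1$. There is a linear regression, with one variable per edge, in which $\mathrm{RSS}(S)=1/\mu(S)$. Here $\mu(S)$ is the total mass of the component of the root formed by the edges in $S$.*

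*Proof.* Choose orthonormal vectors $e_v$ orthogonal to the constant vector. Put $y=e_{\rm root}$ and $x_{uv}=e_u/\sqrt{\mu_u}-e_v/\sqrt{\mu_v}$. Within the span of the $e_v$, the orthogonal complement of the columns of $S$ is spanned by the vectors $\sum_{v\in H}\sqrt{\mu_v}\,e_v$, where $H$ runs over the components. Projecting $y$ onto it proves the claim. ∎

Irrelevant variables can be added as copies of an edge between two extra vertices.

**Lemma C.3.** *Let $\pi$ be arbitrary and $2\log T\ge\alpha+1$. From the default start, with probability at least $1-1/T$, the first $T$ proposals all have size at most $72\log^3T$.*

*Proof.* Put $a=2\log T$ and $z_t=\max\{a,\ 1+\max_{i\le t}\sum_jr_j^{(i)}\}$, so that $z_0=a$. The proposal in iteration $t$ has mean size at most $z_{t-1}$. By Bernstein's inequality, its size exceeds $z_{t-1}+3\sqrt{az_{t-1}}$ with conditional probability at most $e^{-a}$.

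With probability at least $1-1/T$ this never happens up to time $T$. Then $|S^{(t)}|$ obeys the same bound, and (1) gives
$$z_t\le z_{t-1}+\frac{4\sqrt{az_{t-1}}}{p+t},\qquad\text{hence}\qquad \sqrt{z_t}\le\sqrt{z_{t-1}}+\frac{2\sqrt a}{p+t}.$$
Thus $z_T\le a(1+2\log T)^2\le18\log^3T$, and all sizes are at most $4z_T$. ∎

### Proof of Theorem 4

Constants in this proof may depend on $\alpha$.

*Step 1: reduction to a birth process.* Suppose that up to time $t$ the chain has moved only along $S_0,S_1,\dots,S_i$, where $i<s$. All later variables have the same proposal probability $\varrho\in[1/p,\alpha/p]$. The chain moves to $S_{i+1}$ with probability

$$\beta_t=q_t(S_{i+1})=\varrho(1-\varrho)^{p-i-1}\prod_{j\le i}\tilde r_j^{(t)}\ \ge\ q_t(S_i)/p.$$

Models with $i(V)\ge i+2$ are proposed with total probability $O(\beta_t/p)$. By (4), the remaining models other than $S_i$ and $S_{i+1}$ have total mass $O(p^{-2})\pi(S_i)$. By (2), they too are entered with probability $O(\beta_t/p)$.

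Suppress these exceptional moves, and let $t_j$ be the iteration at which $S_j$ is reached. For the resulting birth process,
$$E\sum_{t<t_s}\beta_t=s.$$
It can therefore be coupled with MAdaSub up to time $t_s$ with failure probability $O(s/p)$. We work with the birth process from now on.

*Step 2: logarithmic time.* Put $u(t)=\log(1+t/p)$, $u_j=u(t_j-1)$ and $U=u_s$. Define

$$\varphi(x)=\min\{\log p,\,-\log(1-e^{-x})\},\qquad\Phi(u)=\sum_{j:\,u_j<u}\varphi(u-u_j).$$

Write $\zeta(2)=\sum_{l\ge1}l^{-2}$. Since $-\log(1-e^{-x})=\sum_le^{-lx}/l$, we have, for large $p$,

$$s\zeta(2)-O(s/p)\le\int_0^\infty\Phi\le s\zeta(2),\qquad\int_x^\infty\varphi\le\varphi(x).\tag{10}$$

For $t\ge t_j$, (1) gives $r_j^{(t)}=(\alpha+t-t_j+1)/(p+t)$. Hence

$$1-e^{-(u(t+1)-u_j)}\le r_j^{(t)}=\Big(1+\frac{\alpha}{t-t_j+1}\Big)\big(1-e^{-(u(t)-u_j)}\big).$$

The $t_j$ are distinct, so the product over $j$ of the first factors on the right is at most $(s+1)^\alpha$. Truncation from above costs at most a factor $(1-1/p)^s\ge1/4$. For $t<t_s$ and $u\in[u(t),u(t+1)]$, we obtain

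$$c_1e^{-\Phi(u)}\le p\beta_t\le c_2s^\alpha e^{-\Phi(u(t))}.\tag{11}$$

*Step 3: upper bound.* With probability at least $1-1/s$, we have $\sum_{t<t_s}\beta_t\le s^2$. As $\int_{u(t)}^{u(t+1)}e^u\,du=1/p$, (11) then gives $\int_0^Ue^{u-\Phi(u)}du\le s^2/c_1$. Jensen's inequality and (10) yield
$$U\exp\{U/2-s\zeta(2)/U\}\le s^2/c_1.$$
It follows that $U\le\sqrt{2s\zeta(2)}+O(\log s)$. In particular, $U\le3\sqrt s$ for large $s$.

*Step 4: lower bound.* The probability of a birth from some time $t$ with $u(t)\le3\sqrt s$ and $\beta_t\le1/(s(p+t))$ is $O(s^{-1/2})$. By (11), with probability tending to one,
$$\Phi(u_j)\le u_j+O(\log s)\qquad\text{for all }j\le s.$$

For $u\in(u_j,u_{j+1}]$ we have $\Phi(u)\le\Phi(u_j)+\varphi(u-u_j)$. Since $\varphi(x)\le\log(1+1/x)$, the integral of $\varphi$ over $[0,\Delta]$ is at most $\Delta\log(1+s)+O(s^{-1}\log s)$. Summing over $j$ gives
$$\int_0^U\Phi\le U^2/2+O((U+1)\log s).$$
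By (10), $\int_U^\infty\Phi\le\Phi(u_s)+\zeta(2)$. Therefore $s\zeta(2)\le U^2/2+O((U+1)\log s)$.

Together with Step 3, this shows that $U=\sqrt{2s\zeta(2)}+O(\log s)$. Since $\zeta(2)=\pi^2/6$ and $t_s=1+p(e^U-1)$, the first claim follows.

*Step 5: a regression example.* Apply Lemma C.2, with $n\ge s+4$, to a path of $s$ edges starting at the root, together with irrelevant variables. Choose the masses so that $\mu(S_{i+1})/\mu(S_i)=p^{20/n}$, and let $\lambda=p^{-7}$. Then (4) holds. Deleting a variable outside $S_{i(S)}$ gains a factor $p^7$, and extending $S_i$ gains a factor $p^3$. Thus Lemma C.1 applies. ∎

### Proof of Theorem 5

*Step 1: the design.* Put $\ell=\lceil72(s\log p)^3\rceil+1$ and $n=\lceil48\ell^2\log p\rceil$. In Lemma C.2, attach two paths to the root.

- The *decoy path* has $\ell$ edges, each present in $\ell^2$ copies. Each of its non-root vertices has mass $1/(2\ell)$.
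- The *true path* has $s$ single edges, which form $S^*$. Its interior vertices have mass $1/(2\ell^2)$, and its last vertex has mass $2n$.

Add irrelevant variables to reach a total of $p$. For large $p$ we have $\ell^3+s\le p$ and $n\le p$, so $\lambda=1/(p\sqrt n)\ge p^{-2}$. The posterior is $\pi(S)\propto\mu(S)^{n/2}\lambda^{|S|}$. All vertices other than the last true one have total mass at most $2$.

If $S\not\supseteq S^*$, adding the first missing true edge multiplies $\pi$ by at least $(1+1/(4\ell^2))^{n/2}\lambda\ge p^2$. If $S\supsetneq S^*$, deleting any variable outside $S^*$ multiplies it by at least $e^{-1/2}/\lambda\ge p\sqrt n/2$. Lemma C.1 with $K=\sqrt n/2$ proves claims 1 and 2.

*Step 2: a stopping time.* The *level* of a model is the number of consecutive decoy edges, starting from the root, of which it contains a copy. Call a proposal *eligible* if its level is at least that of the current model. Let $\sigma$ be the first iteration in which one of the following occurs:

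- (a) the proposal has size at least $\ell$;
- (b) the proposal contains $S^*$;
- (c) an ineligible proposal not containing $S^*$ is accepted;
- (d) an eligible proposal contains a variable of $S^*$.

Before $\sigma$, the chain contains no true variable, its size and level are below $\ell$, and its level never decreases. We bound the probability that each event occurs at a time $\sigma\le T$, where $T\le p^s$.

*Step 3: events (a), (b) and (c).* Lemma C.3 with horizon $p^s$ bounds the probability of (a) by $p^{-s}$.

Up to $\sigma$, each true variable has proposal probability $\max\{\alpha/(p+t),1/p\}$. Since $s\ge2$, the probability of (b) is at most
$$Tp^{-s}+\lceil\alpha p\rceil(\alpha/p)^s=Tp^{-s}+o(1).$$

Let $S$ be the current model. An ineligible $V\not\supseteq S^*$ has $\mu(V)\le\mu(S)-1/(4\ell)$. Hence
$$(\mu(V)/\mu(S))^{n/2}\le e^{-n/(16\ell)}\le p^{-3\ell}.$$
By (2), the probability of (c) in one iteration is at most $p^{-3\ell}\lambda^{-\ell}(1+\lambda)^p\le ep^{-\ell}$. Its total probability is $o(1)$.

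*Step 4: event (d).* Let the current level be $i<\ell$. Eligibility depends only on the copies of the first $i$ decoy edges, so the other coordinates of the proposal are independent of it. Given eligibility, the proposal contains a copy of decoy edge $i+1$ with probability at least
$$1-(1-1/p)^{\ell^2}\ge\ell^2/(2p).$$
It contains a true variable with probability at most $\alpha s/p$.

A proposal $V$ of level above $i$ and size below $\ell$ is always accepted. Indeed, $|S\triangle V|\le2\ell$, and so

$$\frac{w_t(V)}{w_t(S)}\ge\Big(1+\frac1{4\ell}\Big)^{n/2}\lambda^{\ell}\,p^{-2\ell}\ge p^{4\ell}p^{-2\ell}p^{-2\ell}=1.$$

Every proposal of higher level therefore either raises the level or occurs at time $\sigma$. There are at most $\ell$ such proposals up to and including $\sigma$. The expected number of eligible proposals in this period is thus at most $\ell\cdot2p/\ell^2=2p/\ell$. The probability of (d) is at most $2\alpha s/\ell=o(1)$.

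Adding the four bounds gives $P(\sigma\le T)\le T/p^s+o(1)$, which is claim 3. Up to time $p^s/2$, the chain is therefore at $S^*$ with probability at most $1/2+o(1)$. As $\pi(S^*)\to1$, we conclude that $t_{\rm mix}(1/4)\ge p^s/4$. ∎
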